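# The Cost of Knowledge Compilation in Multi-Agent Epistemic Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic planning calls for a representation of knowledge bases in which binary conjunction, forgetting, and entailment between two knowledge bases all take polynomial time. The normal forms studied for the logic $\mathsf K_n$ offer at most two of the three. We prove that some data structure for $\mathsf K_n$ supports all three and has an elementary-time compiler if and only if $\mathbf{EXP}=\mathbf{NEXP}$. Once common knowledge is added, no data structure supports all three, whatever its size, and this needs no complexity assumption. Assuming $\mathbf{EXP}\neq\mathbf{NEXP}$, we also classify every combination of twelve standard queries and transformations that includes a query. The best compilation time over all target languages for $\mathsf K_n$ is always single exponential, double exponential, or non-elementary. The lower bounds extend to $\mathsf{K45}_n$, $\mathsf{KD45}_n$ and $\mathsf{S5}_n$ for $n\ge2$.

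## 1 Introduction

Agents that act together have to reason about each other's knowledge. Multi-agent epistemic logics express such reasoning, but entailment is $\mathbf{PSPACE}$-complete already in the basic logic $\mathsf K_n$ (Halpern and Moses 1992).

This cost matters in multi-agent epistemic planning (Kominis and Geffner 2015; Huang et al. 2017). A planner whose states are knowledge bases (KBs) can use conjunction and forgetting to progress a KB through an action. To recognize a state that it has already explored, it also needs entailment or equivalence between two KBs.

Knowledge compilation moves the cost offline, by translating KBs into a language in which the required tasks are tractable (Darwiche and Marquis 2002). In propositional logic, truth tables support all three tasks after a single-exponential translation. Bienvenu, Fargier, and Marquis (2010) carried the compilation approach over to single-agent $\mathsf{S5}$.

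Several normal forms are available for $\mathsf K_n$. Cover disjunctive normal form (ten Cate et al. 2006) is single exponential and supports binary conjunction and forgetting. Prime implicate normal form, $\mathsf{PINF}$ (Bienvenu 2008), supports forgetting and entailment, but it is double exponential and lacks conjunction. Fang et al. (2018) sought a single-exponential language with conjunction, forgetting and an entailment check. They introduced the separability-based forms $\mathsf{SDNF}$ and $\mathsf{SCNF}$ and drew a compilation map of the four languages. Their $\mathsf{SDNF}$ permits a tractable check against a query written in the dual form, but not against another KB.

Such a map does not say whether a better language exists. We answer this question for arbitrary data structures. The main idea is that conjunction and forgetting together form a compiler. Given representations of a few tiny formulas, they build a single-exponential representation of any balanced formula of small modal depth over a few variables. A language therefore cannot make entailment easy by being large, unless it is enormous on the tiny formulas.

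Our results are the following.

1. A language for $\mathsf K_n$ with binary conjunction, forgetting, entailment and an elementary compiler exists iff $\mathbf{EXP}=\mathbf{NEXP}$. If these classes differ, compilation infinitely often takes a tower of exponentials of linear height, on formulas with at most three variables (Sections 3 and 4).

2. Unconditionally, no normal form of elementary size combines single-variable forgetting with negation or with unbounded conjunction. In particular, $\mathsf{SCNF}$ does not support single-variable forgetting, a question left open by Fang et al. (Section 4).

3. Assuming $\mathbf{EXP}\ne\mathbf{NEXP}$, we determine how many exponentials are needed by each combination of twelve standard tasks that includes a query. The answer is one, two, or no finite number (Section 5).

4. The lower bounds hold for $\mathsf{K45}_n$, $\mathsf{KD45}_n$ and $\mathsf{S5}_n$ with $n\geq 2$ (Section 6). With common knowledge, in these logics or in $\mathsf K_n$, the three tasks of item 1 are unconditionally incompatible (Section 7).

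The closest earlier results concern conservative extensions. Deciding them is $\mathbf{coNEXP}$-complete for $\mathsf K$ (Ghilardi et al. 2006) and $\mathbf{2EXP}$-complete for $\mathcal{ALC}$ TBoxes (Ghilardi, Lutz, and Wolter 2006). Our reductions draw on the same source of hardness. Those results restrict fast compilers, but leave room for a language that spends one more exponential offline, as $\mathsf{PINF}$ does. The new step is to show that tractable conjunction removes this option.

## 2 The multi-agent modal logic $\mathsf K_n$

We fix notation, say what counts as a target language, and list the tasks.

**Syntax and semantics.** The number $n\ge1$ of agents is fixed. Formulas are generated by
$$\phi::=\top\mid\bot\mid p\mid\neg\phi\mid\phi\wedge\phi\mid\Box_i\phi$$
and have the usual semantics on pointed Kripke models $(M,s)$ with relations $R_1,\dots,R_n$. Other connectives are abbreviations. Long conjunctions and disjunctions are bracketed as balanced trees.

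We write $|\phi|$ for the length of $\phi$, with variable indices in binary, and $P(\phi)$ for its set of variables. Its *depth* is the nesting depth of modalities, and its *height* is the height of its syntax tree. Satisfiability is in $\mathbf{PSPACE}$. A satisfiable $\phi$ has a tree model that is no deeper than $\phi$ and has branching at most $|\phi|$ (Halpern and Moses 1992).

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$. Let $\log^*m$ be the least $j$ with $\mathrm{tow}(j)\ge m$. A bound is *elementary* if it is at most $k$-fold exponential in a polynomial, for some fixed $k$.

**Target languages.**

**Definition 2.1.** A *target language* is a set $\mathcal L$ of strings, each string $\sigma$ denoting a formula $\langle\sigma\rangle$, such that every formula $\phi$ is equivalent to some $\langle\sigma\rangle$. Such a $\sigma$ *represents* $\phi$. A *compiler* is an algorithm that maps every formula to a representation of it.

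A *normal form* is a target language whose strings are formulas denoting themselves. More generally, $\mathcal L$ is *explicit* if the number of distinct subformulas of $\langle\sigma\rangle$ is polynomial in $|\sigma|$. This covers formulas stored as directed acyclic graphs. We say that $\mathcal L$ has *elementary size* if every $\phi$ has a representation of length elementary in $|\phi|$.

**Queries and transformations.** The result $\exists Q.\phi$ of *forgetting* a set $Q$ of variables is a $Q$-free consequence of $\phi$ that entails all $Q$-free consequences of $\phi$. *Conditioning* on a satisfiable propositional term replaces its variables everywhere by the corresponding constants.

**Definition 2.2.** A language satisfies one of the following tasks if a polynomial-time algorithm performs it on members of the language.

- The *queries* decide satisfiability ($\mathbf{CO}$), validity ($\mathbf{VA}$), equivalence ($\mathbf{EQ}$) and entailment ($\mathbf{SE}$).
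- The *transformations* return a representation of their result. They are negation ($\neg\mathbf C$), binary and unbounded conjunction ($\wedge\mathbf{BC}$, $\wedge\mathbf C$), binary and unbounded disjunction ($\vee\mathbf{BC}$, $\vee\mathbf C$), conditioning ($\mathbf{CD}$), and forgetting of one variable or of a set ($\mathbf{SFO}$, $\mathbf{FO}$).

Each of $\mathbf{EQ}$ and $\mathbf{SE}$ implies both $\mathbf{CO}$ and $\mathbf{VA}$, by comparison with fixed representations of $\bot$ and $\top$. Given $\neg\mathbf C$, the tasks $\mathbf{CO}$ and $\mathbf{VA}$ are equivalent, and so are $\wedge\mathbf C$ and $\vee\mathbf C$.

An $\mathsf{SDNF}$ formula is a disjunction of formulas $\alpha\wedge\bigwedge_i(\Box_i\beta_i\wedge\bigwedge_j\Diamond_i\gamma_{ij})$, where $i$ ranges over a set of agents. Here $\alpha$ is a propositional DNF, the $\beta_i$ and $\gamma_{ij}$ are in $\mathsf{SDNF}$, and $\gamma_{ij}\models\beta_i$. We use the procedures of Fang et al. (2018, Propositions 4.1, 5.1, 5.3, 5.5 and 5.8).

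**Proposition 2.1.** *$\mathsf{SDNF}$ has a single-exponential compiler and satisfies $\mathbf{CO}$, $\wedge\mathbf{BC}$, $\vee\mathbf C$, $\mathbf{CD}$ and $\mathbf{FO}$. Compilation, conditioning and forgetting introduce no variables and do not increase depth. The last two act on each propositional part separately, remove the variables concerned, and increase length by at most a constant factor.*

Forgetting distributes over disjunction, can be done one variable at a time, and does not depend on the names of the forgotten variables. Moreover, if $Q\cap P(\psi)=Q'\cap P(\phi)=\emptyset$, then
$$\exists Q.\phi\wedge\exists Q'.\psi\;\equiv\;\exists(Q\cup Q').(\phi\wedge\psi).\tag{1}$$
Indeed, the left side is a $(Q\cup Q')$-free consequence of $\phi\wedge\psi$. If $\eta$ is any such consequence, then $\exists Q.\phi\models\psi\to\eta$, and hence $\exists Q'.\psi\models(\exists Q.\phi)\to\eta$.

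**Lemma 2.1.** *If $\langle\sigma\rangle$ is computable from $\sigma$ in polynomial time, then $\mathcal L$ can be translated to and from a normal form in polynomial time.*

*Proof.* Replace $\sigma$ by $\langle\sigma\rangle\wedge\mathit{code}(\sigma)$. The tautology $\mathit{code}(\sigma)$ lists the bits of $\sigma$ as conjuncts $\top$ and $\neg\bot$. ∎

## 3 Definition-based compilation

This section shows what conjunction and forgetting can build. Until Section 6, $\Box$ and $\Diamond$ stand for $\Box_1$ and $\Diamond_1$, and $R$ stands for $R_1$. A *tree* is a finite tree model for $R$, evaluated at its root. Variables are false in a tree unless stated otherwise.

All our lower bounds use only the following simple case of forgetting.

**Definition 3.1.** A *$p$-variant* of a model differs from it at most in the valuation of $p$. We say that $\phi$ *projects along $p$ onto* a $p$-free formula $\theta$ if, for every $(M,s)$, we have $M,s\models\theta$ iff $\phi$ holds at $s$ in some $p$-variant of $M$.

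In this case $\theta\equiv\exists p.\phi$. Clearly $\phi\models\theta$. Any model of $\theta$ has a $p$-variant satisfying $\phi$, so it satisfies every $p$-free consequence of $\phi$.

Fix three ordinary variables $g,h,y$ and three auxiliary variables $p,q,r$. Put
$$\mathrm{Def}_j(u,\eta)=\Box^j(u\leftrightarrow\eta).$$

**Definition 3.2.** The *gates of order $d$* are the formulas $u$ and $\mathrm{Def}_j(u,\gamma)$, where $0\le j\le d$, the triple $(u,v,w)$ is a permutation of $(p,q,r)$, and $\gamma\in\{\top,\bot,g,h,y,\neg v,v\wedge w,\Box v\}$.

There are $O(d)$ such gates. Each has length $O(d)$ and at most three variables.

**Example 1.** Conjoining the gates $\Box(r\leftrightarrow g)$ and $\Box(q\leftrightarrow\neg r)$ and forgetting $r$ gives $\Box(q\leftrightarrow\neg g)$. Conjoining this with $p\leftrightarrow\Box q$ and forgetting $q$ gives $p\leftrightarrow\Box\neg g$. Conjoining with $p$ and forgetting $p$ leaves $\Box\neg g$. No algorithm for negation or for $\Box$ was used.

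The example uses definitions in the manner of Tseitin (1968), but it forgets and reuses the auxiliary variables. This works in general.

**Lemma 3.1.** *Let $\mathcal L$ satisfy $\wedge\mathbf{BC}$ and $\mathbf{SFO}$. Suppose we are given a table, of length $T\ge2$, of representations of the gates of order $d$. Let $\psi$ be a formula over $g,h,y$ and $\Box$, of depth at most $d$ and height at most $H\geq 1$. Then a representation of $\psi$ can be computed in time $T^{2^{O(H)}}$.*

*Proof.* For each occurrence of a subformula $\eta$ under $j$ boxes, and each auxiliary $u$, we compute a representation of $\mathrm{Def}_j(u,\eta)$. We work bottom-up, and the leaves are gates. Let $v,w$ be the other two auxiliary variables. The remaining cases use these projections:

| Formula | along | projects onto |
|---|---|---|
| $\mathrm{Def}_j(u,\neg v)\wedge\mathrm{Def}_j(v,\eta)$ | $v$ | $\mathrm{Def}_j(u,\neg\eta)$ |
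| $\mathrm{Def}_j(u,\Box v)\wedge\mathrm{Def}_{j+1}(v,\eta)$ | $v$ | $\mathrm{Def}_j(u,\Box\eta)$ |
| $\mathrm{Def}_j(u,v\wedge w)\wedge\mathrm{Def}_j(v,\eta)$ | $v$ | $\mathrm{Def}_j(u,\eta\wedge w)$ |
| $\mathrm{Def}_j(u,\eta\wedge w)\wedge\mathrm{Def}_j(w,\eta')$ | $w$ | $\mathrm{Def}_j(u,\eta\wedge\eta')$ |
| $u\wedge\mathrm{Def}_0(u,\psi)$ | $u$ | $\psi$ |

In each row the left formula entails the right one. For the converse, give the forgotten variable the truth value of its defining formula at every world.

Each step makes at most four calls to polynomial-time algorithms. So there is a constant $c$ such that a step takes time at most $S^c$ whenever its inputs and the table have length at most $S\ge2$. By induction, the strings for subformulas of height $i$ have length at most $T^{c^i}$. There are fewer than $2^{H+1}$ occurrences of subformulas, and the bound follows. ∎

To use the lemma we need hard formulas with few variables, tiny depth and logarithmic height. Variable-free formulas can stand in for variables (Chagrov and Rybakov 2003). We keep them shallow through Ackermann's coding of numbers by trees, also used by Dawar et al. (2007). Let $N_i$ be the tree whose root has one child subtree $N_j$ for each $j$ such that bit $j$ of $i$ is 1. Every such $j$ is smaller than $i$.

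**Lemma 3.2.** *Given $m$, one can compute in time polynomial in $m$ pairwise inconsistent variable-free formulas $\tau_0,\dots,\tau_{m-1}$, of depth at most $\log^*m$ and height $O(\log\log m)$, such that $N_i\models\tau_i$ for all $i<m$.*

*Proof.* For $m=1$ take $\tau_0=\top$. Otherwise let $\ell=\lceil\log_2m\rceil$, and let $\tau'_0,\dots,\tau'_{\ell-1}$ be the formulas for $\ell$. Define $\tau_i$ as the conjunction, over $j<\ell$, of $\Diamond\tau'_j$ if bit $j$ of $i$ is 1, and of $\neg\Diamond\tau'_j$ otherwise.

These formulas are pairwise inconsistent. By induction, $N_i\models\Diamond\tau'_j$ iff bit $j$ of $i$ is 1, so $N_i\models\tau_i$. The step adds one to the depth and $\log_2\ell+O(1)$ to the height, which gives the bounds. ∎

We next make one forgetting step produce an exponentially long disjunction. Fix $k<m$ and placeholders $z_k,\dots,z_{m-1}$, called *parameters*. For a tuple $\bar u=(u_0,\dots,u_{k-1})$ of parameters or constants, put
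$$\mathrm{Ok}=\bigwedge_{k\le j<m}\Diamond\tau_j,\qquad [\bar u]=\Diamond\Big(\mathrm{Ok}\wedge\neg g\wedge\bigwedge_{i<k}(\Diamond\tau_i\leftrightarrow u_i)\Big).$$
The $2^k$ formulas $[a]$, for $a\in\{0,1\}^k$, behave like independent variables.

**Lemma 3.3.** *For every $A\subseteq\{0,1\}^k$ there is a tree $N_A$ that satisfies $\mathrm{Ok}$, and satisfies $[a]$ exactly for $a\in A$. This stays true if we change the valuation of its root or give the root further children that satisfy $g$.*

*Proof.* Give the root the children $N_j$ for $k\le j<m$. For each $a\in A$, add a child whose own children are those same $N_j$ and the $N_i$ with $i<k$ and $a_i=1$. This child witnesses $[a]$ and no other bracket. No $N_j$ with $j<m$ satisfies $\mathrm{Ok}$, since none has a child satisfying $\tau_{m-1}$. Children satisfying $g$ witness no bracket either. ∎

A *template* $\chi$ is a Boolean combination of parameters and brackets. Let $\chi(b)$ be its instance under a truth assignment $b$ to the parameters. Let $\hat\chi$ be the result of replacing each $z_j$ by $\hat z_j=\Diamond(\tau_j\wedge y)$. With $U\eta=\eta\wedge\Box\eta$, define
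$$\chi^{\forall}=\mathrm{Ok}\wedge\bigwedge_b\chi(b),$$
$$\chi^*=\neg\mathrm{Ok}\vee\Big(\neg\hat\chi\wedge\bigwedge_{k\le j<m}\big(U(\mathrm{Ok}\to\hat z_j)\vee U(\mathrm{Ok}\to\neg\hat z_j)\big)\Big).$$

**Lemma 3.4.** *The formula $\chi^*$ projects along $y$ onto $\neg\chi^\forall$.*

*Proof.* The formula $\mathrm{Ok}$ is variable-free. If it fails at $s$, both formulas hold in every $y$-variant. So assume that it holds at $s$.

Suppose a $y$-variant satisfies $\chi^*$ at $s$, and let $b_j$ be the value of $\hat z_j$ there. The last conjunction forces $\hat z_j$ to have the value $b_j$ at every $\mathrm{Ok}$-successor of $s$. A template consults its parameters only at $s$ and at these successors. Hence $\chi(b)$ has the same value as $\hat\chi$ at $s$, and is false.

Conversely, suppose $\chi(b)$ is false at $s$. Make $y$ true exactly at the worlds that satisfy some $\tau_j$ with $k\le j<m$ and $b_j=1$. The $\tau_j$ are pairwise inconsistent, so $\hat z_j$ now has the value $b_j$ at every $\mathrm{Ok}$-world. Thus $\chi^*$ holds at $s$. ∎

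## 4 Compilation Time and Succinctness

We prove that three combinations of tasks force non-elementary compilation. The first is the one needed for planning.

**Theorem 4.1.** *For $\mathsf K_n$, the following are equivalent.*

1. *$\mathbf{EXP}=\mathbf{NEXP}$.*
2. *Some normal form with a single-exponential compiler satisfies $\wedge\mathbf{BC}$, $\mathbf{FO}$ and all four queries.*
3. *Some target language with an elementary compiler satisfies $\wedge\mathbf{BC}$, $\mathbf{SFO}$ and $\mathbf{VA}$.*

*Moreover, suppose $\mathbf{EXP}\ne\mathbf{NEXP}$ and $\mathcal L$ satisfies $\wedge\mathbf{BC}$, $\mathbf{SFO}$ and $\mathbf{VA}$. Then every compiler for $\mathcal L$ takes more than $\mathrm{tow}(d-3)$ steps on some gate of order $d$, for infinitely many $d$.*

*Proof.* Clearly (2) implies (3).

*(3) implies (1), and the last claim.* Suppose $\mathcal L$ satisfies the three tasks and, for all large $d$, its compiler takes at most $\mathrm{tow}(d-3)$ steps on each gate of order $d$. Every elementary compiler has this property. We derive $\mathbf{EXP}=\mathbf{NEXP}$.

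The following problem is $\mathbf{NEXP}$-complete (Babai, Fortnow, and Lund 1991). The input is a propositional formula $B(\bar z,\bar u,\bar v,\bar w,t_1,t_2,t_3)$, where $\bar u,\bar v,\bar w$ have a common length $k$. The question is whether some $A:\{0,1\}^k\to\{0,1\}$ makes
$$B(\bar z,\bar u,\bar v,\bar w,A(\bar u),A(\bar v),A(\bar w))$$
true for all values of $\bar z,\bar u,\bar v,\bar w$.

Propositional formulas can be rebalanced to logarithmic height in polynomial time (Spira 1971), so assume that $B$ has such height. Regard $\bar z,\bar u,\bar v,\bar w$ as parameters. Add unused parameters so that $m\ge|B|$, keeping $m$ polynomial in the input length. Put
$$\chi=B(\bar z,\bar u,\bar v,\bar w,[\bar u],[\bar v],[\bar w]).$$
A model of $\chi^\forall$ yields a solution, with $A(a)$ the value of $[a]$. A solution yields a model by Lemma 3.3. So the instance is positive iff $\neg\chi^\forall$ is not valid.

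The formula $\chi^*$ has height $O(\log m)$ and depth at most $d=\log^*m+2$. Since $\mathrm{tow}(d-3)<m$, a table for the gates of order $d$ can be computed in time polynomial in $m$. Lemma 3.1 then produces a representation of $\chi^*$ in time
$$\mathrm{poly}(m)^{2^{O(\log m)}}=2^{\mathrm{poly}(m)}.$$
By Lemma 3.4, forgetting $y$ gives a representation of $\neg\chi^\forall$, and we test its validity. Both calls take time $2^{\mathrm{poly}(m)}$. Hence the problem is in $\mathbf{EXP}$.

*(1) implies (2).* As in Ghilardi et al. (2006), deciding $\exists Q.\phi\not\models\exists Q'.\psi$ is in $\mathbf{NEXP}$. Proposition 2.1 computes the two results $\theta,\theta'$ with exponential length and no increase in depth. If $\theta\wedge\neg\theta'$ is satisfiable, it therefore has a tree model of exponential size, which can be guessed and checked.

Let $\|\phi\|$ be the number of nodes in the syntax tree of $\phi$. Under (1), once the variables are renumbered consecutively, the entailment can be decided in time $O(2^{(\|\phi\|+\|\psi\|)^c})$ for a constant $c$.

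We use a padded existential closure (cf. Fargier and Marquis 2014). A string is a pair $(\phi,Q)$ with $Q\subseteq P(\phi)$, followed by $2^{\|\phi\|^c}$ blanks. It denotes $\exists Q.\phi$. The compiler outputs the string for $(\phi,\emptyset)$.

The time for entailment is polynomial in the length of the longer string, so all queries are tractable. Forgetting enlarges $Q$. For conjunction, we rename the variables of $Q$ and $Q'$ to distinct fresh ones and apply equation (1). This takes polynomial time because $\|\phi\wedge\psi\|\le3\max(\|\phi\|,\|\psi\|)$. For $c$ large enough, Proposition 2.1 computes the denoted formula in polynomial time, and Lemma 2.1 gives a normal form. ∎

The theorem also restricts size when compilation time is unlimited. If membership in $\mathcal L$ and the map $\langle\cdot\rangle$ are computable in elementary time, exhaustive search turns elementary size into an elementary compiler. For an arbitrary $\mathcal L$ of elementary size, the gate table has length $o(\log m)$ and can serve as advice. The three tasks then imply $\mathbf{NEXP}\subseteq\mathbf{EXP}/\log$.

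For the other two combinations, size bounds hold unconditionally. They rest on a standard counting argument. To *glue* two trees is to identify their roots.

**Lemma 4.1.** *Suppose $\theta$ is false in each of $K$ trees with the same root valuation, and true whenever two distinct ones are glued. Then every formula equivalent to $\theta$ has at least $\log_2K$ distinct subformulas.*

*Proof.* Suppose an equivalent formula $\eta$ has fewer. Then two of the roots satisfy the same subformulas of $\eta$. By induction on subformulas, the glued root satisfies exactly these too, since a boxed formula holds there iff it holds at both roots. So $\eta$ is false in the glued tree, a contradiction. ∎

Forgetting is known to require exponentially many subformulas (ten Cate, Kuijer, and Wolter 2026). The next proof combines an example of that kind with Lemma 3.1.

**Theorem 4.2.** *Let $\mathcal L$ satisfy $\wedge\mathbf C$ and $\mathbf{SFO}$.*

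1. *If $\mathcal L$ is explicit, it does not have elementary size.*
2. *If $\mathcal L$ satisfies $\mathbf{CO}$ and has an elementary compiler, then $\mathbf{EXP}=\mathbf{NEXP}$.*

*Proof.* Put $x_i=\Diamond\tau_i$ for $i<m$. For $a\in\{0,1\}^m$, let $x^a$ state that each $x_i$ has the value $a_i$. It holds at a root whose children are the $N_i$ with $a_i=1$.

Take a formula of bounded size over $g,y$ and placeholders, and substitute some $x_i$ for each placeholder. The result has height $O(\log\log m)$ and depth $\log^*m+O(1)$. If $\mathcal L$ has elementary size, Lemma 3.1 gives it a representation of length $2^{\mathrm{polylog}(m)}$. By $\wedge\mathbf C$, the same bound holds for a conjunction of polynomially many such formulas. With an elementary compiler it is also a time bound.

(1) Suppose $\mathcal L$ has elementary size. The formula
$$\Diamond(y\wedge g)\wedge\Diamond(y\wedge\neg g)\wedge\bigwedge_{i<m}\big(\Box(y\to x_i)\vee\Box(y\to\neg x_i)\big)$$
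projects along $y$ onto
$$\theta=\bigvee_a\big(\Diamond(g\wedge x^a)\wedge\Diamond(\neg g\wedge x^a)\big).$$
Indeed, it entails $\theta$, and for the converse we interpret $y$ as the relevant $x^a$. So $\theta$ has an equivalent with $2^{\mathrm{polylog}(m)}$ subformulas.

For each $A\subseteq\{0,1\}^m$, take a root with one child satisfying $x^a$ for each $a\in\{0,1\}^m$, and make $g$ true at that child iff $a\in A$. These $2^{2^m}$ trees meet the conditions of Lemma 4.1. Hence $2^m$ subformulas are needed, a contradiction.

(2) Substituting the $x_i$ for the variables of a 3-CNF formula preserves satisfiability in both directions. So 3-SAT is decidable in quasi-polynomial time, and padding gives $\mathbf{EXP}=\mathbf{NEXP}$. ∎

The languages $\mathsf{SCNF}_{\mathcal L_0}$ of Fang et al. are explicit, have single-exponential size, and satisfy $\wedge\mathbf C$. Part (1) therefore settles an open entry of their map.

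**Corollary 4.1.** *$\mathsf{SCNF}_{\mathcal L_0}$ does not satisfy $\mathbf{SFO}$.*

The last combination is supported by ordered binary decision diagrams in propositional logic. Its proof compares types of increasing depth. Related constructions give non-elementary bounds for modal team logic (Lück 2018) and for propositional quantifiers on trees (Bednarczyk and Demri 2022). Here we need every quantifier to be an instance of forgetting.

**Theorem 4.3.** *Let $\mathcal L$ satisfy $\neg\mathbf C$ and $\mathbf{SFO}$.*

1. *If $\mathcal L$ is explicit, it does not have elementary size.*
2. *If $\mathcal L$ satisfies $\mathbf{CO}$, it has no elementary compiler.*

*Proof.* Consider expressions built from modal formulas by $\neg$, $\wedge$ and quantifiers $\exists p$ that range over $p$-variants. Call an expression *tame* if each of its subexpressions is equivalent, on all pointed models, to a modal formula.

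*Step 1: compiling a tame expression $\Phi$.* Rename the bound variables apart and move the $t$ quantifiers to the front, outer ones first. Those in negative positions become universal. The matrix $\mu$ is $\Phi$ with its quantifiers erased.

Each suffix of this prenex expression is equivalent to $\Phi$ with the preceding quantifiers erased. That is a Boolean combination of subexpressions of $\Phi$, so it is equivalent to a modal formula. The modal formula does not depend on the variables that are still bound, and we may replace them in it by $\top$.

Each existential quantifier of the prefix is thus a projection, which $\mathbf{SFO}$ computes. A universal one takes two additional negations. From a representation of $\mu$ of length $S\ge2$, we obtain one of $\Phi$ in time $S^{2^{O(t)}}$.

*Step 2: comparing types.* Let $D_0=\{\emptyset\}$ and let $D_{\ell+1}$ be the power set of $D_\ell$, so that $|D_\ell|=\mathrm{tow}(\ell)$. The *0-type* of a world is $\emptyset$. Its *$(\ell+1)$-type* is the set of $\ell$-types of its successors. For each $a\in D_\ell$, a variable-free formula $\kappa^\ell_a$ holds exactly at the worlds of $\ell$-type $a$.

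Fix $k$. For $\ell<k$, *layer $\ell$* consists of the worlds reachable from the actual world in exactly $k-\ell$ steps. Put $E_\ell\eta=\Diamond^{k-\ell}\eta$. Using fresh bound variables, define
$$\begin{aligned}
\mathrm{Same}_0(\alpha)&=\top,\\
\mathrm{Meet}_\ell(\alpha,\beta)&=\exists r\,\big(\mathrm{Same}_\ell(r)\wedge E_\ell(r\wedge\alpha)\wedge E_\ell(r\wedge\beta)\big),\\
\mathrm{Same}_{\ell+1}(\alpha)&=\neg\exists q\,\big(\neg\mathrm{Meet}_\ell(q,\neg q)\wedge E_{\ell+1}(\alpha\wedge\Diamond q)\wedge E_{\ell+1}(\alpha\wedge\neg\Diamond q)\big),\\
\mathrm{In}_\ell(\alpha,\beta)&=\exists r\,\big(\mathrm{Same}_\ell(r)\wedge E_\ell(r\wedge\alpha)\wedge E_{\ell+1}(\beta\wedge\Diamond r)\big).
\end{aligned}$$
Each line has at most one recursive call, so the lengths are polynomial in $k$. We claim the following meanings.

- $\mathrm{Same}_\ell(\alpha)$: all $\alpha$-worlds of layer $\ell$ have the same $\ell$-type.
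- $\mathrm{Meet}_\ell(\alpha,\beta)$: some $\alpha$-world and some $\beta$-world of layer $\ell$ have the same $\ell$-type.
- $\mathrm{In}_\ell(\alpha,\beta)$: the $\ell$-type of some $\alpha$-world of layer $\ell$ belongs to the $(\ell+1)$-type of some $\beta$-world of layer $\ell+1$.

The claim is trivial for $\mathrm{Same}_0$. Assume it for $\mathrm{Same}_\ell$. Then $\mathrm{Meet}_\ell$ and $\mathrm{In}_\ell$ imply their stated meanings. For the converses, interpret $r$ as $\kappa^\ell_a$ for the type $a$ in question.

Now suppose two $\alpha$-worlds of layer $\ell+1$ differ in type. One of them has a successor of an $\ell$-type $a$ that no successor of the other has. Then $q=\kappa^\ell_a$ refutes $\mathrm{Same}_{\ell+1}(\alpha)$. Conversely, take a refuting $q$. One $\alpha$-world has a $q$-successor, whose type is shared by no $\neg q$-world of layer $\ell$. Another $\alpha$-world has only $\neg q$-successors. Their types therefore differ, which proves the claim.

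All three meanings are Boolean combinations of formulas of the form $E_j(\eta\wedge\kappa^j_a)$. So the expressions are tame.

*Step 3: part (1).* For each $a\in D_{k-1}$, take a tree whose root has a single child, of type $a$. By Lemma 4.1, any formula equivalent to $\neg\mathrm{Same}_{k-1}(\top)$ has at least $\mathrm{tow}(k-2)$ subformulas. If $\mathcal L$ were explicit and of elementary size, Step 1 would give a bound elementary in $k$.

*Step 4: part (2).* The theory of finite types has variables $x^\ell$ ranging over $D_\ell$, with sorts in unary, and atoms $x^\ell=z^\ell$ and $x^\ell\in z^{\ell+1}$. Truth of its first-order sentences is not decidable in elementary time (Meyer 1974; Mairson 1992). The usual presentation starts from two named elements, which are the empty and the nonempty member of our $D_1$.

Take a sentence $\zeta$ whose largest sort is $k-1$. Translate equality by $\mathrm{Meet}$ and membership by $\mathrm{In}$. Translate $\exists x^\ell\,\eta$ by
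$$\exists x\,(E_\ell x\wedge\mathrm{Same}_\ell(x)\wedge\eta'),$$
where $\eta'$ translates $\eta$. Now $\eta'$ depends on $x$ only through the set of $\ell$-types of the $x$-worlds in layer $\ell$. The displayed expression is therefore equivalent to $\bigvee_{a\in D_\ell}(E_\ell\kappa^\ell_a\wedge\eta'[\kappa^\ell_a/x])$. It follows that translations are tame, and that they evaluate sentences over the sets $Z_\ell\subseteq D_\ell$ of types realized in the layers.

Let $\mathrm{Full}$ be the first-order sentence stating that $Z_0$ is nonempty and that, for each $\ell<k-1$, the domain $Z_{\ell+1}$ contains an empty set and is closed under adding an element of $Z_\ell$. Members of $Z_{\ell+1}$ are subsets of $Z_\ell$. So $\mathrm{Full}$ holds iff $Z_\ell=D_\ell$ for all $\ell<k$. This is the case in a tree whose root has children of all types in $D_{k-1}$.

Hence $\zeta$ is true iff the translation of $\mathrm{Full}\wedge\zeta$ is satisfiable. An elementary compiler, Step 1 and $\mathbf{CO}$ would decide this in elementary time. ∎

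## 5 Queries and Transformations

We now show that the three obstacles of Section 4 are the only obstacles to elementary compilation, and we classify the remaining cases.

**Definition 5.1.** A *profile* is a set of tasks from Definition 2.2 that contains a query. Its *level* is the least $k$ such that some target language satisfies all its tasks and has a $k$-fold exponential-time compiler. If there is no such $k$, the level is $\infty$.

**Table 1: Six profiles and their compilation times in $\mathsf K_n$.**

| Profile | Queries | Transformations | Time |
|---|---|---|---|
| $\Pi_1$ | $\mathbf{CO}$ | $\wedge\mathbf{BC},\vee\mathbf{BC},\vee\mathbf C,\mathbf{CD},\mathbf{SFO},\mathbf{FO}$ | single exponential |
| $\Pi_2$ | $\mathbf{VA}$ | $\wedge\mathbf{BC},\wedge\mathbf C,\vee\mathbf{BC},\mathbf{CD}$ | single exponential |
| $\Pi_3$ | all | $\neg\mathbf C,\wedge\mathbf{BC},\vee\mathbf{BC},\mathbf{CD}$ | single exponential |
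| $\Pi_4$ | all | all except $\mathbf{SFO},\mathbf{FO}$ | double exponential |
| $\Pi_5$ | all | all except $\neg\mathbf C,\wedge\mathbf{BC},\wedge\mathbf C$ | double exponential |
| $\Pi_6$ | all | all | tower of linear height |

**Proposition 5.1.** *Each profile in Table 1 is satisfied by a normal form with a compiler running in the stated time.*

*Proof.* Each language below can be decoded into formulas in polynomial time, so Lemma 2.1 applies.

For $\Pi_1$ take $\mathsf{SDNF}$, and for $\Pi_2$ take negations of $\mathsf{SDNF}$ formulas.

For $\Pi_3$ take pairs $(\phi^+,\phi^-)$ of $\mathsf{SDNF}$ formulas with $\phi^-\equiv\neg\phi^+$, denoting $\phi^+$. Negation swaps the components, and conditioning acts on both. Conjunction computes $(\phi^+\wedge\psi^+,\phi^-\vee\psi^-)$, and disjunction is dual. Entailment holds iff $\phi^+\wedge\psi^-$ is unsatisfiable.

The other three languages use padding, and serve only to show that the lower bounds are tight. A string is an *object* of some *rank* $r$, padded to a length $F(r)$ that bounds the brute-force computations below. A formula $\phi$ is compiled at rank $|\phi|$. Every transformation returns an object of the largest input rank, so all tasks take polynomial time.

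*For $\Pi_4$*, let $G_r$ be the set of the $2^{O(r)}$ formulas of length at most $r$. An object is a Boolean combination of $G_r$, given by its truth table. Boolean operations are pointwise. Conditioning maps $G_r$ into itself, so it amounts to a substitution of arguments. Satisfiability is tested row by row, each row being a formula of length $2^{O(r)}$. The other queries reduce to satisfiability, and a double-exponential $F$ suffices.

*For $\Pi_5$*, an *item* is a formula of $G_r$ with a sequence of instructions on distinct variables of that formula. Each instruction forgets its variable or sets it to a constant. There are $2^{\mathrm{poly}(r)}$ items. By Proposition 2.1, each evaluates to a formula of length $2^{\mathrm{poly}(r)}$.

An object is a set of items, denoting their disjunction, so $\vee\mathbf C$ is union. To forget or condition a variable, append the instruction to each item in which the variable occurs and has not yet been treated. An object denotes a formula of length $2^{\mathrm{poly}(r)}$. All queries can thus be answered in time double exponential in $r$.

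*For $\Pi_6$*, an object is a set of depth-$r$ bisimulation types over the variables of index below $2^r$. It denotes the disjunction of their characteristic formulas. There are at most $\mathrm{tow}(O(r))$ such types, and every formula of depth at most $r$ over these variables is equivalent to an object. That class of formulas is closed under all transformations, by Proposition 2.1 in the case of forgetting. Conjunction and disjunction are intersection and union. The remaining computations take time elementary in the number of types, so $F(r)=\mathrm{tow}(O(r))$ suffices. ∎

**Proposition 5.2.** *If a language with a single-exponential compiler satisfies one of the following pairs, then $\mathbf{EXP}=\mathbf{NEXP}$:*

*(a) $\mathbf{SFO}$ and $\mathbf{VA}$; (b) $\wedge\mathbf C$ and $\mathbf{CO}$; (c) $\vee\mathbf C$ and $\mathbf{VA}$.*

*Proof.* Case (a) is a single-variable form of the hardness result of Ghilardi et al. (2006). The formula $\chi^*$ in the proof of Theorem 4.1 has polynomial length. Compile it directly, forget $y$, and test validity.

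For (b), each clause of a 3-CNF formula over the first $m$ variables has length $O(\log m)$. Compile the clauses separately, conjoin them, and test satisfiability. This decides 3-SAT in quasi-polynomial time, and padding gives the conclusion. Case (c) is dual. ∎

**Theorem 5.1.** *Assume $\mathbf{EXP}\ne\mathbf{NEXP}$. In $\mathsf K_n$, a profile has*

- *level 1 if it is contained in $\Pi_1$, $\Pi_2$ or $\Pi_3$;*
- *level 2 if it is contained in none of these, but in $\Pi_4$ or $\Pi_5$;*
- *level $\infty$ otherwise.*

*Proof.* Proposition 5.1 gives the upper bounds. A polynomial compiler and any query would give $\mathbf P=\mathbf{NP}$, and hence $\mathbf{EXP}=\mathbf{NEXP}$. So every level is at least 1.

Let $\Pi$ fall under the second case. If it includes forgetting, then $\Pi\subseteq\Pi_5$. Since $\Pi\not\subseteq\Pi_1$, it has a query other than $\mathbf{CO}$, and Proposition 5.2(a) applies. If it does not include forgetting, then $\Pi\not\subseteq\Pi_3$ shows that it contains $\wedge\mathbf C$ or $\vee\mathbf C$. There are three subcases.

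- If it contains both, or contains $\neg\mathbf C$, then both are available, and any query gives (b) or (c).
- Otherwise, if it contains $\wedge\mathbf C$, then $\Pi\not\subseteq\Pi_2$ supplies a query other than $\mathbf{VA}$. This gives (b).
- Otherwise it contains $\vee\mathbf C$, and $\Pi\not\subseteq\Pi_1$ supplies a query other than $\mathbf{CO}$. This gives (c).

Now let $\Pi$ fall under the third case. Since $\Pi\not\subseteq\Pi_4$, it provides $\mathbf{SFO}$. If it contains $\neg\mathbf C$, it also provides $\mathbf{CO}$, and Theorem 4.3 applies. Otherwise $\Pi\not\subseteq\Pi_5$ shows that it provides $\wedge\mathbf{BC}$. If it has a query other than $\mathbf{CO}$, Theorem 4.1 applies. If its only query is $\mathbf{CO}$, then $\Pi\not\subseteq\Pi_1$ forces $\wedge\mathbf C\in\Pi$, and Theorem 4.2 applies. ∎

By Theorem 4.1, the classification fails if $\mathbf{EXP}=\mathbf{NEXP}$, so its assumption cannot be weakened. Under that assumption, we draw three conclusions.

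First, the profile $\Pi_1$ of $\mathsf{SDNF}$ is maximal. Adding any one of its five missing tasks raises the level from 1 to $\infty$. Second, the tasks of $\mathsf{PINF}$ have level 2, so no redesign of that language can have a single-exponential compiler. Third, no profile needs exactly three exponentials, or any larger finite number.

## 6 Extension to $\mathsf{K45}_n$, $\mathsf{KD45}_n$ and $\mathsf{S5}_n$

Introspection collapses repeated modalities of one agent, so the constructions above cannot be used as they stand. Alternating between two agents restores them.

Let $n\ge2$, and let $\mathcal F$ be any class of frames that contains all frames of $n$ equivalence relations. The frames of $\mathsf{K45}_n$, $\mathsf{KD45}_n$ and $\mathsf{S5}_n$ are examples. Equivalence and forgetting are now taken over $\mathcal F$. We require $\mathbf{SFO}$ to work only on inputs for which a result of forgetting exists. With a new variable $e$, redefine
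$$\Box\eta=\Box_1\big(e\to\Box_2(\neg e\to\eta)\big).$$

**Theorem 6.1.** *Over $\mathcal F$, with gates built from this $\Box$, the implication from (3) to (1) and the tower bound of Theorem 4.1 hold. So do Theorems 4.2 and 4.3 and Proposition 5.2. Hence, if $\mathbf{EXP}\ne\mathbf{NEXP}$, every profile has at least the level given in Theorem 5.1.*

*Proof.* The new $\Box$ is the box of a relation $R$: an $R_1$-step to an $e$-world, followed by an $R_2$-step to a $\neg e$-world. We never forget $e$, so the variants used in our proofs do not change $R$. Our projections and unsatisfiability claims were proved for an arbitrary relation, and therefore remain true.

A projection is still a result of forgetting, because a variant has the same frame. We count the new $\Box$ as one symbol when measuring depth and height. Lengths grow by a constant factor.

Our satisfiability claims were witnessed by trees. Given a tree $N$, build a model $N^\circ$ by adding a companion $s'$ for each node $s$. Only $e$ is true at companions, and $e$ is false elsewhere. The $R_1$-classes are the pairs $\{s,s'\}$. Each $s'$ forms an $R_2$-class with the children of $s$. All other classes are singletons. Then $N^\circ$ is based on a frame in $\mathcal F$, and the $R$-successors of an original node are exactly its children. So each witness carries over.

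It remains to adapt Lemma 4.1. Gluing two trees corresponds to identifying their roots, identifying the companions of the roots, and merging the $R_2$-classes of these companions. Suppose the two roots agree on all subformulas of $\eta$, and so do the two companions. Then, by induction, every world keeps its values on these subformulas. The only new case is $\Box_2\gamma$ in the merged class. It holds iff it held at both companions, and they agree on it. Lemma 4.1 thus holds with the bound $\frac12\log_2K$, which suffices for both of its uses. ∎

## 7 Extension to Common Knowledge

Fang et al. model a public action by making its effect known to everyone up to the depth of the current KB. Common knowledge removes the reference to depth. We show that it also turns the lower bound of Theorem 4.1 into an unconditional impossibility.

Add an operator $C$, interpreted by the reflexive transitive closure of $R_1\cup\dots\cup R_n$. Target languages must now represent all formulas with $C$. As in Section 6, $\mathbf{SFO}$ need only work when a result of forgetting exists.

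**Theorem 7.1.** *Consider common knowledge over all frames with $n\ge1$, or over a class $\mathcal F$ as in Section 6. No target language satisfies $\wedge\mathbf{BC}$, $\mathbf{SFO}$ and $\mathbf{VA}$. The same holds with $\mathbf{EQ}$ or $\mathbf{SE}$ in place of $\mathbf{VA}$.*

*Proof.* Suppose $\mathcal L$ satisfies $\wedge\mathbf{BC}$, $\mathbf{SFO}$ and $\mathbf{VA}$. Let $\Box$ be $\Box_1$ in the first setting, and the operator of Section 6 in the second.

*Step 1: finitely many gates.* Replace every $\mathrm{Def}_j(u,\eta)$ by $\mathrm{Def}(u,\eta)=C(u\leftrightarrow\eta)$, and add the gates $\mathrm{Def}(u,Cv)$. The worlds reachable from $s$ include $s$ and are closed under all relations. So the projections in Lemma 3.1 remain true. For the same reason, $\mathrm{Def}(u,Cv)\wedge\mathrm{Def}(v,\eta)$ projects along $v$ onto $\mathrm{Def}(u,C\eta)$.

There are now finitely many gates, and their representations can be built into the algorithm. Any formula of height $H$ over $g,h,y,\Box,C$ can thus be compiled in time $2^{2^{O(H)}}$.

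*Step 2: templates.* Allow as a template any formula over $g,h$ and the parameters in which each modality with a parameter in its scope has the form $\Box(\mathrm{Ok}\to\eta)$, $\Diamond(\mathrm{Ok}\wedge\eta)$ or $C(\mathrm{Ok}\to\eta)$. Evaluated at an $\mathrm{Ok}$-world, such a template consults its parameters only at reachable $\mathrm{Ok}$-worlds. So Lemma 3.4 holds with $U=C$, by the same proof.

*Step 3: a hard template.* By the time hierarchy theorem, some language $X$ lies in $\mathbf{2EXP}\setminus\mathbf{EXP}$. An alternating machine decides $X$ in exponential space (Chandra, Kozen, and Stockmeyer 1981). We encode it in the manner of Fischer and Ladner (1979).

We may assume that every branch halts and that each non-halting configuration has two successors, numbered 0 and 1. On input $x$, configurations are words of length $2^\ell$ over a fixed alphabet $\Gamma$, where $\ell\ge|x|$ is polynomial in $|x|$. Exactly one letter carries the state. Letter $i$ of successor $c$ is $f_c(\alpha,\beta,\gamma)$, where $\alpha,\beta,\gamma$ are the letters at positions $i-1,i,i+1$ modulo $2^\ell$.

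Let $k=\ell+\lceil\log_2|\Gamma|\rceil$ and $m=k+3\ell$. The parameters form three $\ell$-tuples $\bar u,\bar v,\bar w$. Write $[\bar v,\beta]$ for the bracket whose argument is $\bar v$ followed by the code of the letter $\beta$.

Let $\mathrm{Adj}$ state that $\bar u,\bar v,\bar w$ are consecutive positions. Let $\mathrm{Ini}_\beta$ state that the initial configuration has $\beta$ at position $\bar v$. Both are propositional formulas of polynomial length, which we rebalance. With $h_0=\neg h$ and $h_1=h$, put
$$\mathrm{Next}_c\,\eta=\Box\big(\mathrm{Ok}\to(g\wedge h_c\to\eta)\big),\qquad \mathrm{Has}_c=\Diamond(\mathrm{Ok}\wedge g\wedge h_c).$$
Let $\mathrm{Step}$ be the conjunction of the following formulas:

1. $\mathrm{Adj}\wedge[\bar u,\alpha]\wedge[\bar v,\beta]\wedge[\bar w,\gamma]\to\mathrm{Next}_c[\bar v,f_c(\alpha,\beta,\gamma)]$, for all $\alpha,\beta,\gamma,c$;
2. $[\bar v,\beta]\to\mathrm{Has}_0\wedge\mathrm{Has}_1$, if $\beta$ carries a universal state;
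3. $[\bar v,\beta]\to\mathrm{Has}_0\vee\mathrm{Has}_1$, if $\beta$ carries an existential state;
4. $\neg[\bar v,\beta]$, if $\beta$ carries the rejecting state.

The template is
$$\chi=g\wedge\bigwedge_\beta\big(\mathrm{Ini}_\beta\to[\bar v,\beta]\big)\wedge C\big(\mathrm{Ok}\to(g\to\mathrm{Step})\big).$$
We claim that $\chi^\forall$ is satisfiable iff $x\in X$.

Take a model of $\chi^\forall$. Say that a reachable world *carries* a configuration $K$ if it satisfies $\mathrm{Ok}$, $g$, and $[i,K_i]$ for every position $i$. The actual world carries the initial configuration. If a world carries a non-halting $K$, then by item 1 each of its successors satisfying $\mathrm{Ok}\wedge g\wedge h_c$ carries successor $c$ of $K$. Items 2–4 now show that every carried configuration is accepting, by induction on the length of the longest computation from it. Hence $x\in X$.

Conversely, take a finite accepting computation tree. Identify each node, labelled $K$, with the root of a copy of $N_A$ from Lemma 3.3, where $A=\{(i,K_i):i<2^\ell\}$. Make $g$ true exactly at the nodes of the computation tree. Make $h$ true at those that are successors number 1. By Lemma 3.3, each such node satisfies $\mathrm{Ok}$, and its brackets describe exactly its configuration. So $\chi^\forall$ holds at the root. Over $\mathcal F$, apply the construction $N^\circ$. Companions falsify $g$, so they add no obligations under $C$.

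*Step 4: the contradiction.* The formula $\chi^*$ has height $O(\log m)$, so Step 1 compiles it in time $2^{\mathrm{poly}(|x|)}$. Forgetting $y$ gives a representation of $\neg\chi^\forall$, which is valid iff $x\notin X$. Hence $X\in\mathbf{EXP}$, contrary to the choice of $X$. ∎

A projection remains a result of forgetting when the logic is enlarged. The theorem therefore also holds for the modal $\mu$-calculus, in which $C$ is definable.

## 8 Conclusions

We have studied the compilation map of multi-agent epistemic logic over all possible target languages. Unless $\mathbf{EXP}=\mathbf{NEXP}$, a language for $\mathsf K_n$ with tractable binary conjunction, forgetting and entailment needs a tower of exponentials of linear height, the same order of height as listing all models. With common knowledge, no such language exists. Assuming $\mathbf{EXP}\neq\mathbf{NEXP}$, five profiles describe everything that elementary compilation can achieve for the twelve tasks in $\mathsf K_n$.

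Two questions remain. Our classification measures compilation time, and the boundary between levels 1 and 2 may move if only size is counted. Our languages for $\Pi_4$ and $\Pi_5$ also rely on padding, so it would be useful to find languages with these profiles that stay small on typical inputs.
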